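\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{question}[definition]{Question}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ftl}{F^{\mathsf{tl}}}
\newcommand{\Fn}{F^{\mathsf{normal}}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bt}{\mathbf{t}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}

\title{The Exact Price of Local Optimism\\ under Linear Bellman Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard way to explore in reinforcement learning with linear features is to add a bonus to the reward, computed from the features at the current state and the covariance matrix of the data. Golowich and Moitra found such a bonus for linear Bellman complete MDPs. For accuracy $\ep$ and $A$ actions, it exceeds the usual confidence width by a factor of up to $\ep^{-O(A)}$. We ask how large this factor must be if the bonus is to guarantee optimism on every dataset. For each fixed $A\ge3$ the answer is
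\[
\ep^{-2\lfloor (A-3)/2\rfloor},
\]
up to a polynomial in the other parameters. For every smaller bonus there are an MDP and a dataset on which optimistic policy search returns a suboptimal policy that gathers no information. The necessary factor is $2^{\Omega(A)}$ even when all other parameters are $O(A)$, although these MDPs can be learned in polynomial time by other means. The exponent comes from a sharp stability theorem for polytopes that are nearly Cartesian products.
\end{abstract}

\section{Introduction}
An agent in \emph{reinforcement learning (RL)} chooses its own data, and so it needs a reason to visit the parts of its environment that it does not yet understand. The most common way to supply one is an \emph{exploration bonus}: the agent is paid for reaching unfamiliar states, and then plans as if the payments were real. This is known as \emph{local optimism}. Its appeal is that the bonus is given by a formula that can be fixed before seeing the environment.

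\paragraph{Bonuses with linear features.}
Suppose that each state-action pair has a feature vector $\phi_h(x,a)\in\R^d$ at step $h\in[H]$, and let $\Sigma_h$ be the regularized covariance matrix of the data at that step. Unfamiliarity is measured by the \emph{width} $W_h(x)=\max_a\|\phi_h(x,a)\|_{\Sigma_h^{-1}}$. A bonus $b_h$ has two jobs. It must be large enough that the planned policy $\hat\pi$ is optimistic, and small enough to disappear as data accumulate:
\begin{equation}\label{eq:jobs}
J^\star\le\ep+\E^{\hat\pi}\Big[\sum_{h=1}^H (r_h+b_h)\Big],\qquad\qquad 0\le b_h\le L\cdot W_h.
\end{equation}
Here $J^\star$ is the optimal value. Together these inequalities say that $\hat\pi$ is either nearly optimal or reaches states of width about $\ep/(HL)$. The usual potential argument then bounds the number of rounds in terms of $L^2$. We call $L$ the \emph{size} of the bonus. In linear MDPs, a size polynomial in $d$ and $H$ is enough \cite{JYWJ20}.

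\subsection{Bonuses and the number of actions}
We work under the weaker assumption of \emph{linear Bellman completeness}, which asks only that Bellman backups of linear functions be linear. Such MDPs can be learned from polynomially many samples \cite{ZLKB20}, and there are efficient algorithms when the transitions are deterministic \cite{WSKS24,MRO26}. For stochastic transitions, the two closest works are the following.
\begin{enumerate}
\item Golowich and Moitra \cite{GM24} showed that local optimism still works. Their algorithm, \texttt{PSDP-UCB}, combines policy search \cite{BKSN03} with a bonus whose own backup is linear; they call such functions \emph{Bellman-linear}. With $A$ actions, their bound on its size grows roughly as $\ep^{-6A}$.
\item Fan \cite{Fan26} gave an algorithm that is polynomial in all parameters, including $A$. Its added rewards are not given by a formula in $\Sigma_h$. They are found by a cutting-plane procedure that runs auxiliary policy searches in the MDP.
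\end{enumerate}
The exponential dependence on $A$ is therefore not a property of the learning problem. It might be an artifact of one particular bonus, or it might be a property of bonuses in general.

\begin{question}\label{q:main}
What is the smallest size of a bonus that is computed from the features at the current state and the covariance matrix, and that guarantees optimism under linear Bellman completeness?
\end{question}

We know of no earlier lower bound for this question. The examples in \cite[Appendix A]{GM24} show that two particular functions are not Bellman-linear, which obstructs the usual analysis but says nothing about other bonuses. The limitation of optimism found in \cite{LS17} concerns instance-dependent regret in linear bandits, where bonuses of polynomial size do exist.

\subsubsection{Main results}
We answer Question~\ref{q:main} with the exact exponent. Throughout,
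\[
k:=\lfloor (A-3)/2\rfloor,
\]
and $B$ is the norm bound of Section~\ref{sec:prelim}. The policy $\hat\pi$ is computed by policy search, as in one round of \texttt{PSDP-UCB}.

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]\label{thm:lower-intro}
Let $A\ge5$. For every bonus of size less than $\min\{2^{H-5},\,(c/(A\ep))^{2k}\}$, there are a linear Bellman complete MDP with $d,B=O(A)$ and a dataset on which $\hat\pi$ is, with high probability, $2\ep$-suboptimal and takes only actions whose feature vector is zero. Here $c>0$ is an absolute constant.
\end{theorem}

\begin{theorem}[Informal version of Theorem~\ref{thm:upper}]\label{thm:upper-intro}
For every $A\ge3$, there is a bonus of size $C_A(dHB)^{O(A)}\ep^{-2k}$ that satisfies \eqref{eq:jobs}, with probability at least $2/3$, for every linear Bellman complete MDP and every dataset.
\end{theorem}

For fixed $A$ and a suitable $H=\Theta(\log(1/\ep))$, the two bounds agree up to logarithmic factors. With at most four actions the size need not depend on $\ep$ at all. The fifth action costs a factor $\ep^{-2}$, the seventh costs another, and so on. Taking $H$ and $1/\ep$ proportional to $A$ gives a lower bound of $2^{\Omega(A)}$.

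The lower bound does not assume that the bonus is Bellman-linear, continuous or efficiently computable. We prove along the way that approximate Bellman-linearity is necessary (Lemma~\ref{lem:linear}). We also show that policy search matters: for value iteration, the size must be $2^{\Omega(H)}$ already with two actions (Proposition~\ref{prop:vi}).

\paragraph{Scope.}
Theorem~\ref{thm:lower-intro} concerns the guarantee \eqref{eq:jobs} for arbitrary datasets, which is what the optimism arguments of \cite{JYWJ20,GM24} provide. We choose the data separately at each step, and do not claim that a run started from no data arrives at them. The bonus is deterministic and does not look at rewards or regression estimates. One of our constructions uses a continuum of states.

\paragraph{Proof idea.}
The error that a bonus must cover measures how far a polytope with $A$ vertices is from being a Cartesian product. It is a maximum over directions, whereas a Bellman-linear function behaves like an average over directions. We show that if the maximum is $D$, then the average is $\Omega_A(D^{k+1})$, and that this is tight. The resulting loss of $\ep^{-k}$ is paid twice, because a larger bonus causes larger regression errors at the preceding step.

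\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} gives definitions and Section~\ref{sec:overview} outlines the arguments. Section~\ref{sec:geometry} contains the geometry. The lower bound is proved in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}.

\section{Preliminaries}\label{sec:prelim}
We consider MDPs with horizon $H$, action set $[A]$, a measurable state space at each step, and transition kernels $P_h$. We write $Q_h^\star$ and $V_h^\star$ for the optimal value functions, and $J^\star=\E[V_1^\star(x_1)]$. Unmarked norms are Euclidean, $\|v\|_\Sigma^2=v^\top\Sigma v$, and $s^+=\max\{s,0\}$.

\subsection{Function approximation}
A \emph{menu} is a list $\Phi=(\phi_1,\dots,\phi_A)$ of vectors in the unit ball of $\R^d$. Shorter lists are padded by repeating their last entry. The \emph{support function} of $\Phi$ is $\sigma_\Phi(\theta)=\max_a\ip{\phi_a}{\theta}$. A state $x$ at step $h$ has the menu $\Phi_h(x)=(\phi_h(x,a))_{a\in[A]}$.

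\begin{definition}
A function $G$ of the state at step $h+1$ is \emph{Bellman-linear} if $\E_{x'\sim P_h(x,a)}[G(x')]$ is a linear function of $\phi_h(x,a)$. The MDP is \emph{linear Bellman complete} if $x\mapsto\sigma_{\Phi_{h+1}(x)}(\theta)$ is Bellman-linear for all $h<H$ and $\theta\in\R^d$, and its rewards have the form $r_h(x,a)=\ip{\phi_h(x,a)}{\theta_h^{\mathsf r}}$.
\end{definition}

For $B\ge1$, let $\mathcal M(d,H,A,B)$ be the class of linear Bellman complete MDPs that satisfy \cite[Assumption 2.1]{GM24}. That is, features and reward vectors have norm at most $1$, and $\sup_{x,a}|\ip{\phi_h(x,a)}{\theta}|\le1$ implies $\|\theta\|\le B$. Rewards lie in $[-1,1]$. In this class $Q_h^\star=\ip{\phi_h}{w_h^\star}$ with $\|w_h^\star\|\le BH$.

Ties between actions are broken in favor of the lexicographically largest feature vector, and then by index. We use the following result, which is \cite[Lemma 4.3]{GM24}; for this tie-breaking rule it is \cite[Lemma 2.2]{Fan26}.

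\begin{lemma}\label{lem:closure}
In an MDP of $\mathcal M(d,H,A,B)$, let $h\ge2$ and let $\pi_w(x)$ maximize $\ip{\phi_h(x,a)}{w}$ over $a$. Then $x\mapsto\ip{\phi_h(x,\pi_w(x))}{v}$ is Bellman-linear for all $w,v\in\R^d$.
\end{lemma}

The \emph{truncated linear bonus} of \cite{GM24} is
\[
\Ftl(\Phi;u,v)=\sigma_\Phi(u)+\sigma_\Phi(v)-\sigma_\Phi(u+v).
\]
Since support functions are subadditive,
\begin{equation}\label{eq:ftl}
0\le\Ftl(\Phi;u,v)\le\min\{\sigma_\Phi(u)+\sigma_\Phi(-u),\ \sigma_\Phi(v)+\sigma_\Phi(-v)\}.
\end{equation}

\subsection{Bonus rules}
\begin{definition}
A \emph{bonus rule of size $L\ge1$} consists of a number $\lambda\ge1$ and Borel functions $b_1,\dots,b_H$ such that, for all menus $\Phi$, actions $a$ and matrices $\Sigma\succeq\lambda I$,
\[
0\le b_h(\Phi,a,\Sigma)\le L\cdot W(\Phi,\Sigma),\qquad W(\Phi,\Sigma):=\max_{a'}\|\phi_{a'}\|_{\Sigma^{-1}}.
\]
The rule may depend arbitrarily on $d,H,A,B$ and $\ep$. Note that $W\le1$.
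\end{definition}

A \emph{design} gives, for each step $h$, a finite list of state-action pairs $(x_i,a_i)$. Given a rule and a design, the \emph{planner} does the following for $h=H,\dots,1$.
\begin{enumerate}
\item From each pair $(x_i,a_i)$ of step $h$, it runs $\hat\pi_{h+1},\dots,\hat\pi_H$ once, independently. The \emph{label} $y_i$ is the sum of the rewards at steps $h,\dots,H$ and the bonuses at steps $h+1,\dots,H$.
\item With $\phi_i=\phi_h(x_i,a_i)$, it sets $\Sigma_h=\lambda I+\sum_i\phi_i\phi_i^\top$ and $\hat w_h=\Sigma_h^{-1}\sum_i\phi_iy_i$.
\item It lets $\hat\pi_h(x)$ maximize the \emph{score} $\ip{\phi_h(x,a)}{\hat w_h}+b_h(\Phi_h(x),a,\Sigma_h)$.
\end{enumerate}
When the bonus does not depend on $a$, this is the computation in one round of \texttt{PSDP-UCB}.

\begin{definition}
A rule is \emph{$\ep$-optimistic} on a class of MDPs if, for every MDP in the class and every design, the first inequality of \eqref{eq:jobs} holds with probability at least $2/3$.

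An \emph{$\ep$-trap} for a rule is an MDP and a design on which, with probability at least $9/10$, the policy $\hat\pi$ has value at most $J^\star-2\ep$, collects a total bonus less than $\ep$, and takes only actions whose feature vector is zero.
\end{definition}

A rule that has an $\ep$-trap is not $\ep$-optimistic. Moreover, adding trajectories of the trapped policy to the design changes neither the covariance matrices nor the regressions.

\section{Technical overview}\label{sec:overview}

\subsection{Prior work: averaging over directions}
If the regression error at some step is $e$, then the value lost at a state with menu $\Phi$ is at most $\Ftl(\Phi;e,w^\star)$ \cite[Lemma 2.3]{Fan26}. Neither $e$ nor $w^\star$ is known. The maximum over their possible values is not Bellman-linear, so \cite{GM24} take a Gaussian average and multiply it by $\ep^{-2A}$, which compensates for the chance of sampling nearly the right directions.

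\subsection{A menu on which averaging is expensive}
Take a $k$-dimensional simplex in the well-explored directions, and place an apex at a small height $\Delta$ above its center. Then add a second copy of the simplex, shifted slightly in an unexplored direction $z$. This menu has $2k+3$ entries. If the reward points to the apex and the regression overestimates the value of $z$, then the planner takes a shifted vertex and loses $\Delta$. A random direction points to the apex with probability only about $\Delta^k$.

To defeat every bonus, we rotate and rescale this menu at random. We show that its expected support function can be reproduced by menus that lie entirely in the explored directions or entirely along $z$, together with a triangle that appears with probability about $\Delta^k$ (Lemma~\ref{lem:exchange}). Two actions with the same features may lead to these two lotteries, so a bonus must give them nearly the same mean. Hence the bonus is large either on a segment along $z$ or on the rare triangle.

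\subsection{From one step to many}
Let $U_h$ be the largest bonus at step $h$. A state with bonus $U_{h+1}$ lets us create a regression error of order $U_{h+1}$ at step $h$, so the shift along $z$ can be as small as $\Delta/U_{h+1}$. Take $\Delta$ of order $\ep$. If the segment carries the bonus, then $U_h\ge2U_{h+1}$. If the triangle carries it, then $U_h\gtrsim\ep^{-k}$ and $L\gtrsim\ep^{-k}U_{h+1}$. Either the second case occurs twice, or the bonuses double at almost every step.

\subsection{Why the exponent counts half of the actions}
For the upper bound we must show that no menu is worse than the one above. A direction that selects the $i$th most prominent vertex of a polytope has probability about $\Delta^{i-2}$ or more. If the average of $\Ftl$ is very small, then the menu must pair each prominent vertex of one factor with at least two vertices of the other. Each further power of $\Delta$ thus uses up two actions.

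\section{The geometry of the truncated linear bonus}\label{sec:geometry}

\subsection{A lower bound on the average}
The function $g$ below is the difference between the support function of the product of two projections of a polytope and that of the polytope itself. Comparisons between integral and uniform distances of support functions are classical \cite{Vit85}, with exponents that depend on the dimension. The theorem uses the product structure to get an exponent of about half the number of vertices.

\begin{theorem}\label{thm:product}
For every $A\ge3$ there is $c_A\in(0,1]$ with the following property. Let $p_1,\dots,p_A$ and $q_1,\dots,q_A$ be two families of vectors, each of diameter at most $1$. Put
\[
g(u,v)=\max_a\ip{p_a}{u}+\max_a\ip{q_a}{v}-\max_a\big(\ip{p_a}{u}+\ip{q_a}{v}\big),\qquad D=\max_{\|u\|,\|v\|\le1}g(u,v).
\]
Then $\E[g(u,v)]\ge c_AD^{k+1}$, where $u$ and $v$ are independent standard Gaussian vectors.
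\end{theorem}
\begin{proof}
We may assume that $D>0$ and that both families lie in $\R^A$. As in \eqref{eq:ftl}, $g\ge0$ and $D$ is at most the diameter of either family. The notation $\gtrsim$ hides positive factors that depend only on $A$.

\paragraph{Step 1: Pruning.}
Start with the sets $X=\{p_a\}$ and $Y=\{q_a\}$, and with $\eta=14^{-2A}D/6$. As long as some point of $X$ or $Y$ is within $13\eta$ of the convex hull of the other points of its set, delete it and multiply $\eta$ by $14$. At all times every $p_a$ is within $\eta$ of $\conv X$, and every $q_a$ is within $\eta$ of $\conv Y$.

There are fewer than $2A$ deletions, so at the end $\eta\gtrsim D$ and $\eta\le D/6$. Since the diameters exceed $2\eta$, we have $|X|,|Y|\ge2$. Each $x\in X$ has a unit vector $u_x$ with $\ip{x-x'}{u_x}>13\eta$ for all other $x'\in X$. Define $v_y$ for $y\in Y$ in the same way.

\paragraph{Step 2: Measures of normal cones.}
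Let $C_x$ be the cone of vectors $u$ for which $x$ maximizes $\ip{\cdot}{u}$ over $X$, and let $\omega_x$ be its Gaussian measure. List $X$ as $x_1,x_2,\dots$ in order of decreasing $\omega_x$. We claim that
\begin{equation}\label{eq:cones}
\omega_{x_i}\gtrsim\eta^{(i-2)^+}.
\end{equation}
For $i=1$ this is clear. For $i\ge2$, the vectors $x_i-x_j$ with $j<i$ have norm at most $1$ and span a space $V$ of dimension at most $i-1$. The normalized projection $u_0$ of $u_{x_i}$ on $V$ has inner product more than $13\eta$ with each of them.

With probability $\gtrsim\eta^{i-2}$, a Gaussian vector $u$ has $\ip{u}{u_0}\ge1$ and a projection of norm at most $\eta$ on $V\cap u_0^\perp$. In that event $\ip{x_i}{u}>\ip{x_j}{u}$ for all $j<i$, so $u$ lies in $C_{x_l}$ for some $l\ge i$. These cones have total measure at most $A\omega_{x_i}$, which proves \eqref{eq:cones}. Define $C_y$, $\omega_y$ and the order $y_1,y_2,\dots$ likewise.

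\paragraph{Step 3: Missing pairs.}
For $(x,y)\in X\times Y$, let
\[
f_{xy}(u,v)=\ip{x}{u}+\ip{y}{v}-\max_a\big(\ip{p_a}{u}+\ip{q_a}{v}\big),
\]
and let $C_{xy}$ be the convex set of $(u,v)\in C_x\times C_y$ with $\|u\|,\|v\|\le1$. The function $f_{xy}$ is concave, and $g-2\eta\le f_{xy}\le g$ on $C_{xy}$. Call the pair \emph{missing} if $f_{xy}(w)\ge4\eta$ for some $w\in C_{xy}$. Some pair is missing, because $D\ge6\eta$.

For a missing pair, concavity and $f_{xy}\ge-2\eta$ give $g\ge\eta$ on the set $(w+C_{xy})/2$. This set has $2^{-2A}$ times the volume of $C_{xy}$. The Gaussian density varies by a bounded factor on the product of the unit balls, so the set has measure $\gtrsim\omega_x\omega_y$. Define the \emph{cost} of $(x_i,y_j)$ to be $(i-2)^++(j-2)^+$. By \eqref{eq:cones}, it now suffices to find a missing pair of cost at most $k$.

\paragraph{Step 4: Every other pair uses up an index.}
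For each $a$, fix a convex combination $\sum_{x\in X}\lambda^a_xx$ within $\eta$ of $p_a$, taking the trivial one if $p_a\in X$. Say that $a$ \emph{belongs to} $x$ if $\lambda_x^a>1/2$, and define belonging to $y\in Y$ similarly. An index belongs to at most one $x$ and at most one $y$, and every point of $X$ or $Y$ has an index belonging to it.

If $(x,y)$ is not missing, then $f_{xy}(u_x,v_y)<4\eta$. So some $a$ satisfies
\[
\ip{x-p_a}{u_x}+\ip{y-q_a}{v_y}<4\eta.
\]
Both terms are at least $-\eta$, so both are less than $5\eta$. Therefore $13\eta(1-\lambda_x^a)<6\eta$, and $a$ belongs to $x$. By symmetry it also belongs to $y$.

\paragraph{Step 5: Counting.}
Suppose that no pair of cost at most $k$ is missing, and recall that $A\le2k+4$. If $|X|\ge k+3$, then the pairs $(x_i,y_j)$ with $i\le k+2$ and $j\le2$ use $2k+4$ distinct indices, and $x_{k+3}$ uses another. This is impossible. Hence $|X|\le k+2$, and likewise $|Y|\le k+2$.

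It follows that no pair with $\min\{i,j\}\le2$ is missing. There are $2|X|+2|Y|-4$ such pairs, so $|X|+|Y|-4\le k$. But then every pair has cost at most $k$, which contradicts the existence of a missing pair.
\end{proof}

\subsection{The extremal menus}\label{sec:extremal}
Let $k\ge1$ and $0<\delta\le\Delta\le1/4$. Let $E$ be the span of $e_1,\dots,e_{k+1}$, let $f=e_{k+1}$, and let $z$ be a unit vector orthogonal to $E$. For a list $\bq=(q_0,\dots,q_j)$ of vectors in $E$, define
\[
\Phi^\flat(\bq)=(0,-q_0,\dots,-q_j),\qquad
\Phi^\sharp(\bq)=(0,-q_0,\dots,-q_j,\ \delta z-q_0,\dots,\delta z-q_j),
\]
and define the \emph{margin} $\gamma_\bq(\theta)=(\min_i\ip{q_i}{\theta})^+$. Considering the two signs of $\min_i\ip{q_i}{\theta}$ shows that
\begin{equation}\label{eq:sharpflat}
\sigma_{\Phi^\sharp(\bq)}(\theta)-\sigma_{\Phi^\flat(\bq)}(\theta)=\big(\delta\ip{z}{\theta}^+-\gamma_\bq(\theta)\big)^+.
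\end{equation}
Let $\bt=(t_0,\dots,t_k)$, where
\[
t_0=\Delta f-\frac1{2k}\sum_{i=1}^ke_i,\qquad t_i=\Delta f+\frac{e_i}2\quad(1\le i\le k).
\]
Then $\Phi^\sharp(\bt)$ has $2k+3\le A$ entries, all in the unit ball. Let $\omega$ be uniform on the unit sphere of $E$, and put
\[
S=\ip{f}{\omega}^+,\qquad S'=\gamma_\bt(\omega),\qquad p_0=\Pr[S'>0].
\]

\begin{lemma}\label{lem:thin}
We have $S'\le\Delta$, $\ p_0\le(5\Delta\sqrt k)^k$, and $\E[S]\ge1/(4\sqrt k)$.
\end{lemma}
\begin{proof}
The first bound holds because $\Delta f=\frac12t_0+\frac1{2k}\sum_{i\ge1}t_i$ is a convex combination of the $t_i$.

For the other two, write $\omega=y/\|y\|$ with $y$ standard Gaussian in $E$. If $\gamma_\bt(y)>0$, then $y_{k+1}>0$, and the $k$ numbers $y_i+2\Delta y_{k+1}$ are positive and have sum less than $4k\Delta y_{k+1}$. Given $y_{k+1}$, this confines $(y_1,\dots,y_k)$ to a simplex of volume $(4k\Delta y_{k+1})^k/k!\le(4e\Delta y_{k+1})^k$. The Gaussian density is at most $(2\pi)^{-k/2}$, and $\E|y_{k+1}|^k\le k^{k/2}$. This gives the bound on $p_0$. Finally, $\E[S]=\E[y_{k+1}^+]/\E\|y\|\ge(2\pi(k+1))^{-1/2}$.
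\end{proof}

This shows that the exponent in Theorem~\ref{thm:product} is optimal. Take $\delta=\Delta$, and split the entries of $\Phi^\sharp(\bt)$ into their components along $z$ and in $E$. By \eqref{eq:sharpflat}, $g(u,v)=\min\{\Delta u^+,\gamma_\bt(v)\}$. So $D=\Delta$, while $\E[g]\le\Delta p_0=O_A(\Delta^{k+1})$.

Now let $G$ be a uniformly random orthogonal map of $E$, independent of $\omega$, and define two random lists:
\begin{equation}\label{eq:lists}
\bq=(S\cdot Gt_0,\dots,S\cdot Gt_k),\qquad\qquad\bq'=(S'\cdot Gf).
\end{equation}
The second list has a single entry, which is zero except with probability $p_0$.

\begin{lemma}[Exchange identity]\label{lem:exchange}
For every $\theta\in\R^d$,
\[
\E\big[\sigma_{\Phi^\sharp(\bq)}(\theta)+\sigma_{\Phi^\flat(\bq')}(\theta)\big]=\E\big[\sigma_{\Phi^\sharp(\bq')}(\theta)+\sigma_{\Phi^\flat(\bq)}(\theta)\big].
\]
\end{lemma}
\begin{proof}
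Let $y$ be the projection of $\theta$ on $E$. Then $G^\top y=\|y\|\,\omega'$, where $\omega'$ is an independent copy of $\omega$. Hence
\[
\gamma_\bq(\theta)=\|y\|\cdot\ip{f}{\omega}^+\cdot\gamma_\bt(\omega'),\qquad
\gamma_{\bq'}(\theta)=\|y\|\cdot\gamma_\bt(\omega)\cdot\ip{f}{\omega'}^+.
\]
Swapping $\omega$ and $\omega'$ shows that the two margins have the same distribution. Take expectations in \eqref{eq:sharpflat}.
\end{proof}

\subsection{Exact truncation stops at four actions}
We pause to settle a version of \cite[Problem 3.3]{GM24}, which that paper solves only up to an additive error. Fix $\beta\ge1$ and an orthogonal projection $\Pi$ on the unexplored directions. Let
\[
D_\beta(\Phi)=\max_{\|u\|,\|v\|\le1}\Ftl(\Phi;\beta\Pi u,(I-\Pi)v).
\]
An \emph{exact truncation with constant $C$} is a Bellman-linear function $F$ such that every state $x$, with menu $\Phi$, satisfies
\[
D_\beta(\Phi)\le F(x)\le C\min\big\{\beta\max_a\|\Pi\phi_a\|,\ \max_a\|\phi_a\|\big\}.
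\]
The goal is a constant $C$ that does not grow with $\beta$.

\begin{corollary}
If $A\le4$, an exact truncation with $C=O(\sqrt d)$ always exists. For $A=5$, $d=3$ and every $\beta$, there are a linear Bellman complete MDP and a projection for which $C\ge\beta/8$ is necessary.
\end{corollary}
\begin{proof}
For $A=4$ we have $k=0$. The inequality of Theorem~\ref{thm:product} is then homogeneous, so it needs no bound on the diameters. By \eqref{eq:ftl}, the function $c_4^{-1}\E\,\Ftl(\Phi;\beta\Pi u,(I-\Pi)v)$ is as required. Menus with fewer actions can be padded.

For $A=5$, let $\Pi=zz^\top$ and $\delta=\Delta/\beta$, with $\Delta$ so small that $p_0\le1/\beta$. Consider a two-step MDP with zero rewards and one initial state, whose actions all have the same feature vector. The first action leads to an even mixture of $\Phi^\sharp(\bq)$ and $\Phi^\flat(\bq')$. The others lead to an even mixture of $\Phi^\sharp(\bq')$ and $\Phi^\flat(\bq)$. By Lemma~\ref{lem:exchange}, this MDP is linear Bellman complete.

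An exact truncation has the same mean under both mixtures, and it vanishes on the menus $\Phi^\flat$. The directions $u=z$ and $v=Gf$ show that $D_\beta(\Phi^\sharp(\bq))\ge S\Delta$. Therefore
\[
\Delta/4\le\E F(\Phi^\sharp(\bq))=\E F(\Phi^\sharp(\bq'))\le C\delta+p_0\cdot C\beta\delta\le2C\Delta/\beta.\qedhere
\]
\end{proof}

\section{The lower bound}\label{sec:lower}
\begin{theorem}\label{thm:lower}
Let $A\ge5$, $m=384^2k$, $d=m+k+2$, $B=\sqrt{2d}$ and $0<\ep\le2^{-15}/k$. Put $\Gamma=(2^{15}k\ep)^{-k}$. Every bonus rule of size $L<\min\{2^{H-5},\Gamma^2\}$ has an $\ep$-trap in $\mathcal M(d,H,A,B)$.
\end{theorem}

In Sections~\ref{sec:common}--\ref{sec:growth} we fix a rule of size $L$ that has no $\ep$-trap in this class, and show that $L\ge\min\{2^{H-5},\Gamma^2\}$. We have not optimized the constants.

\subsection{A common design}\label{sec:common}
All of our MDPs share the following states. For a vector $\phi$, let $[\phi]$ denote a state at which every action has feature $\phi$. Each step has the absorbing state $[0]$, the \emph{probes} $[e_1],\dots,[e_{d-1}]$, and the state $[-e_d/\sqrt m]$. These states enforce the norm bound with $B=\sqrt{2d}$. Unless we say otherwise, rewards are zero and transitions lead to $[0]$.

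Fix an integer $N\ge\lambda(100dHL/\ep)^2$. At each step, the design consists of $N$ copies of each probe. So the covariance matrix is always
\[
\Sigma=\operatorname{diag}(\lambda+N,\dots,\lambda+N,\lambda).
\]
For $i<d$, the $i$th coordinate of $\hat w_h$ is $\nu$ times the mean label of $[e_i]$, where $\nu=N/(N+\lambda)\in[1/2,1]$. The last coordinate is zero. Define
\[
F_h(\Phi)=\max_ab_h(\Phi,a,\Sigma),\qquad U_h=\sup_\Phi F_h(\Phi)\le L.
\]
These quantities do not depend on the MDP. By the definition of size,
\begin{equation}\label{eq:small}
F_h(\Phi)\le\frac{\ep}{100H}+L\max_a|\ip{\phi_a}{e_d}|.
\end{equation}

To test the rule at a step $h\ge2$, we use a \emph{corridor with entrance $\psi$}, where $\ip{\psi}{e_d}=0$. The initial state has the menu $(0,\psi)$, and steps $2,\dots,h-1$ contain the state $[\psi]$. At each step before $h-1$, an action with feature $\phi$ leads to $[\phi]$. The backup at such a step is the identity, so completeness holds there. Transitions at step $h-1$ will depend only on the feature vector.

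By \eqref{eq:small}, the bonuses collected before step $h$ from a probe or from the initial state total at most $\ep/100$. In particular, the planner takes the zero action at the initial state if $\ip{\psi}{\hat w_1}<-\ep/10$. It then stays at $[0]$.

\subsection{Two necessary conditions}
\begin{lemma}[Bellman-linearity is necessary]\label{lem:linear}
Let $h\ge2$. If two distributions $\mu,\mu'$ over menus satisfy $\E_\mu\,\sigma_\Phi(\theta)=\E_{\mu'}\sigma_\Phi(\theta)$ for all $\theta$, then
\[
\E_\mu F_h\le\E_{\mu'}F_h+6\ep.
\]
In particular, if all entries of $\Phi$ have norm at most $s\in(0,1]$, then $F_h(\Phi)\le sU_h+6\ep$.
\end{lemma}
\begin{proof}
Give step $h$ one state for every menu. Use the corridor with entrance $\psi=(e_1+e_2-e_3)/2$, and set $\theta_1^{\mathsf r}=4\ep e_1$. At step $h-1$, the feature $e_2$ leads to $\mu'$, the feature $e_3$ leads to $\mu$, and all others lead to $[0]$. The backup of $\theta$ at that step is represented by the vector $\E_\mu[\sigma_\Phi(\theta)]\cdot(e_2+e_3)$, which is orthogonal to $\psi$. So the MDP is linear Bellman complete, and $J^\star=2\ep$.

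All labels at step $h$ are zero, so $\hat\pi$ collects $F_h(\Phi)$ at a state with menu $\Phi$. Since $0\le F_h\le L$, Chebyshev's inequality shows that with probability at least $9/10$, the mean labels of $[e_1],[e_2],[e_3]$ at step $1$ are within $\ep/5$ of $4\ep$, $\E_{\mu'}F_h$ and $\E_\mu F_h$, respectively. If the claimed inequality fails, then in this event
\[
\ip{\psi}{\hat w_1}\le\frac\nu2\Big(4\ep-6\ep+\frac{3\ep}5\Big)<-\frac\ep{10}.
\]
This is an $\ep$-trap, a contradiction.

For the last claim, let $\mu$ be the point mass at $\Phi$. Let $\mu'$ choose $\Phi/s$ with probability $s$, and the zero menu otherwise.
\end{proof}

\begin{lemma}[Optimism at every state is necessary]\label{lem:optimism}
Let $h\ge2$, and consider steps $h,\dots,H$ of an MDP as in Section~\ref{sec:common}, with deterministic transitions. Let $x$ be a state at step $h$ with $0\le V_h^\star(x)\le1/2$. Let $\hat V_h(x)$ be the total of the rewards and bonuses that $\hat\pi$ collects from $x$. Then $\hat V_h(x)\ge V_h^\star(x)-3\ep$.
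\end{lemma}
\begin{proof}
Attach the corridor with entrance $e_1$, and set $\theta_1^{\mathsf r}=(2\ep-V_h^\star(x))e_1$. At step $h-1$, the feature $e_1$ leads to $x$ and all others lead to $[0]$. The backup there is a multiple of $e_1$, so completeness holds. Also $J^\star=2\ep$, and the policies $\hat\pi_h,\dots,\hat\pi_H$ are unchanged.

The label of $[e_1]$ at step $1$ is at most $2\ep-V_h^\star(x)+\hat V_h(x)+\ep/10$. If the claim fails, this is less than $-9\ep/10$. Then $\ip{e_1}{\hat w_1}<-\ep/10$, and we have an $\ep$-trap.
\end{proof}

\subsection{Growth of the bonuses}\label{sec:growth}
\begin{lemma}\label{lem:base}
We have $U_H\ge1/4$.
\end{lemma}
\begin{proof}
Add a state $x$ with menu $(0,e_d)$ at step $H$, and let $\theta_H^{\mathsf r}=\pm e_d/2$. For either sign $\hat w_H=0$, so the planner's action at $x$ does not depend on the sign. Choose the sign for which this action loses $1/2$. Lemma~\ref{lem:optimism} shows that its bonus is at least $1/2-3\ep\ge1/4$.
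\end{proof}

\begin{lemma}\label{lem:growth}
Let $2\le h<H$ and suppose that $U_{h+1}\ge1/4$. Then either
\[
\text{\rm(i)}\quad U_h\ge2U_{h+1},\qquad\text{or}\qquad\text{\rm(ii)}\quad U_h\ge\Gamma\ \text{ and }\ L\ge\Gamma U_{h+1}.
\]
\end{lemma}
\begin{proof}
We use the menus of Section~\ref{sec:extremal} with
\[
\Delta=176\ep\sqrt k,\qquad \delta=\frac{\Delta}{32\sqrt k\,U_{h+1}},\qquad z=\frac1{\sqrt{2m}}\sum_{i=k+2}^{d-1}e_i+\frac{e_d}{\sqrt2}.
\]
Our assumptions give $\delta\le\Delta\le1/4$. By Lemma~\ref{lem:thin},
\begin{equation}\label{eq:p0}
32\sqrt k\,p_0\le32^k(880k\ep)^k\le1/\Gamma.
\end{equation}

\paragraph{Step 1: Creating a regression error.}
Add a state $x^+$ at step $h+1$ whose menu $\Phi^+$ has $F_{h+1}(\Phi^+)\ge U_{h+1}/2$. Consider the linear functional
\[
\ell(\phi)=\sum_{i=k+2}^{d-1}\ip{\phi}{e_i}-\sqrt m\,\ip{\phi}{e_d}.
\]
It vanishes on $E$ and at $z$, and it equals $0$ or $1$ on each of the shared states.

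Fix an outcome of $G$ and $S$ in \eqref{eq:lists}, and add a state $x$ with menu $\Phi^\sharp(\bq)$ at step $h$. At this step, let a feature $\phi$ lead to $x^+$ if $\ell(\phi)=1$, and to $[0]$ if $\ell(\phi)=0$. The backup of $\theta$ is $\sigma_{\Phi^+}(\theta)\,\ell(\phi)$, which is linear in $\phi$. Set $\theta_h^{\mathsf r}=Gf$.

We have $\hat w_{h+1}=0$, so the probes $[e_{k+2}],\dots,[e_{d-1}]$ at step $h$ have label $F_{h+1}(\Phi^+)$. Thus the projection of $\hat w_h$ on $E$ is $\nu Gf$, and
\begin{equation}\label{eq:slope}
\ip{z}{\hat w_h}=\nu F_{h+1}(\Phi^+)\sqrt{m/2}\ge64\sqrt k\,U_{h+1}.
\end{equation}

\paragraph{Step 2: The bonus at $x$ is large.}
All actions at $x$ lead to $[0]$. The first has reward $0$ and all others have reward $-S\Delta$, so $V_h^\star(x)=0$. By \eqref{eq:slope}, an action with feature $\delta z-q_i$ has score at least $2\Delta-\nu S\Delta\ge\Delta$.

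If the planner takes the first action, then the bonus of that action is therefore at least $\Delta$. If it takes any other action, then Lemma~\ref{lem:optimism} shows that the bonus of that action is at least $S\Delta-3\ep$. In both cases $F_h(\Phi^\sharp(\bq))\ge S\Delta-3\ep$. This holds for every outcome of $G$ and $S$, so
\begin{equation}\label{eq:large}
\E F_h(\Phi^\sharp(\bq))\ge\frac{\Delta}{4\sqrt k}-3\ep.
\end{equation}

\paragraph{Step 3: Exchanging the menus.}
Apply Lemma~\ref{lem:linear} to the two even mixtures given by Lemma~\ref{lem:exchange}. By \eqref{eq:small}, $0\le F_h\le\ep$ on the menus $\Phi^\flat$. Hence
\[
\E F_h(\Phi^\sharp(\bq))\le\E F_h(\Phi^\sharp(\bq'))+13\ep.
\]
If $S'=0$, the entries of $\Phi^\sharp(\bq')$ have norm at most $\delta$, so $F_h(\Phi^\sharp(\bq'))\le\delta U_h+6\ep$ by Lemma~\ref{lem:linear}. If $S'>0$, they have norm at most $2\Delta$ and last coordinate at most $\delta$ in absolute value. Then Lemma~\ref{lem:linear} and \eqref{eq:small} give $F_h(\Phi^\sharp(\bq'))\le\min\{2\Delta U_h,L\delta\}+6\ep$. Combining these bounds with \eqref{eq:large},
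\[
\frac\Delta{4\sqrt k}\le\delta U_h+p_0\min\{2\Delta U_h,L\delta\}+22\ep.
\]
Since $22\ep=\Delta/(8\sqrt k)$, one of the first two terms on the right is at least $\Delta/(16\sqrt k)$. If it is the first, we get (i). If it is the second, then $U_h\ge1/(32\sqrt k\,p_0)$ and $L\ge2U_{h+1}/p_0$, and \eqref{eq:p0} gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that the rule has no $\ep$-trap and that $L<\Gamma^2$. Note that $\Gamma\ge1$. Starting from Lemma~\ref{lem:base}, apply Lemma~\ref{lem:growth} for $h=H-1,\dots,2$.

Whenever (ii) holds, we have $U_{h+1}\le L/\Gamma<\Gamma\le U_h$. So $U_h\ge U_{h+1}$ at every step, and (ii) holds at most once. Hence (i) holds at least $H-3$ times, and $L\ge U_2\ge2^{H-5}$.
\end{proof}

\subsection{Value iteration}
The \emph{value iteration planner with cap $\tau\in(0,\infty]$} is defined like the planner above, except that the label of a transition $(x,a,x')$ at step $h$ is $r_h(x,a)+\hat V_{h+1}(x')$. Here $\hat V_{h+1}(x')$ is the minimum of $\tau$ and the largest score at $x'$, and $\hat V_{H+1}=0$. This is the backup of \texttt{LSVI-UCB} \cite{JYWJ20}, which uses $\tau=H$.

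\begin{proposition}\label{prop:vi}
Let $A\ge2$, $d=384^2+3$, $B=\sqrt{2d}$, $H\ge2$ and $\ep\le1/72$. With the value iteration planner, every rule of size $L$ has an $\ep$-trap in $\mathcal M(d,H,A,B)$ whenever $\min\{L,\tau\}<2^{H-4}$.
\end{proposition}
\begin{proof}
Suppose that there is no trap. Use the common design with $k=1$, and redefine $F_h(\Phi)=\min\{\tau,\max_ab_h(\Phi,a,\Sigma)\}$, so that $U_h\le\min\{L,\tau\}$.

All values below have magnitude at most $dL$. Each step of a corridor multiplies the value of a probe by $\nu$, adds a bonus, and caps the result. The cap can remove only part of that bonus. By the choice of $N$, the total change is at most $\ep/10$. So the proofs of Lemmas~\ref{lem:linear} and~\ref{lem:optimism} remain valid, with the new meaning of $\hat V_h$.

At step $H$, the state $[e_d]$ with $\theta_H^{\mathsf r}=e_d/2$ shows that $U_H\ge1/2-3\ep\ge1/4$. Now let $2\le h<H$ and $U_{h+1}\ge1/4$. Repeat Step 1 of Lemma~\ref{lem:growth} with zero rewards and with $x=[-z/64]$. By \eqref{eq:slope} and Lemma~\ref{lem:optimism}, some bonus at $x$ is at least $U_{h+1}-3\ep$. Since $U_{h+1}\le\tau$, Lemma~\ref{lem:linear} gives
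\[
U_{h+1}-3\ep\le F_h(\Phi_h(x))\le U_h/64+6\ep.
\]
Hence $U_h\ge2U_{h+1}$, and $\min\{L,\tau\}\ge U_2\ge2^{H-4}$.
\end{proof}

\section{A bonus of optimal size}\label{sec:upper}
\begin{theorem}\label{thm:upper}
For all $A\ge3$ and $\ep\in(0,1)$, there is a bonus rule that is $\ep$-optimistic on $\mathcal M(d,H,A,B)$ and has size $C_A(dHB)^{O(A)}\ep^{-2k}$, where $C_A$ depends only on $A$.
\end{theorem}

The bonus has the two-term form introduced in \cite{GM24}. We use $\Sigma^{-1/2}$ in place of their spectral projections, and Theorem~\ref{thm:product} lets us lower the coefficients.

\paragraph{Parameter definitions.}
Let $\lambda=1$, let $c_A$ be the constant of Theorem~\ref{thm:product}, and set
\[
R=BH,\qquad \kappa=H\big(B+\sqrt{3dH}\big),\qquad \rho=12R\kappa\sqrt d,
\]
\[
\alpha=c_A^{-1}(\rho H/\ep)^k,\qquad \beta=2\kappa\big(1+2\alpha R\sqrt d\big).
\]

\paragraph{Definition of the bonus.}
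With $u,v$ independent standard Gaussian vectors, let $\Fn(\Phi,\Sigma)=\E\,\sigma_\Phi(\Sigma^{-1/2}u)$. At every step and for every action, the bonus is
\begin{equation}\label{eq:bonus}
F(\Phi,\Sigma)=\alpha\,\E\,\Ftl\big(\Phi;\beta\Sigma^{-1/2}u,Rv\big)+\frac{6R\beta}{\rho}\,\Fn(\Phi,\Sigma).
\end{equation}
It is a signed average of support functions in directions that do not depend on the state, so it is Bellman-linear. By Cauchy--Schwarz, and by keeping only the two farthest entries of the menu,
\begin{equation}\label{eq:normal}
\frac{\diam(\Sigma^{-1/2}\Phi)}{\sqrt{2\pi}}\le\Fn(\Phi,\Sigma)\le\sqrt d\,W(\Phi,\Sigma).
\end{equation}
These are the estimates of \cite[Lemma 5.3]{GM24}.

\subsection{Properties of the bonus}
\begin{lemma}\label{lem:properties}
For all menus $\Phi$ and all $\Sigma\succeq I$, the following hold.
\begin{enumerate}
\item $0\le F(\Phi,\Sigma)\le\beta(2\alpha\sqrt d+1)\,W(\Phi,\Sigma)$.
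\item $\kappa(1+F(\Phi,\Sigma))\le\beta$.
\item If $\|e\|_\Sigma\le\beta$ and $\|w\|\le R$, then $\Ftl(\Phi;e,w)\le F(\Phi,\Sigma)+\ep/H$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:ftl}, the first term of \eqref{eq:bonus} lies between $0$ and $2\alpha\sqrt d\min\{\beta W,R\}$. By \eqref{eq:normal}, the second lies between $0$ and $\beta W/(2\kappa)$. Since $W\le1$, the first two items follow.

For the third, write $T=\Ftl(\Phi;e,w)\le2R$, and assume that $T>\ep/H$. If $\diam(\beta\Sigma^{-1/2}\Phi)>\rho$, then the second term of \eqref{eq:bonus} is at least $6R/\sqrt{2\pi}\ge T$.

Otherwise, apply Theorem~\ref{thm:product} with $p_a=\beta\Sigma^{-1/2}\phi_a/\rho$ and $q_a=R\phi_a/\rho$. Both families have diameter at most $1$. We have $\rho\,g(u,v)=\Ftl(\Phi;\beta\Sigma^{-1/2}u,Rv)$, and so $D\ge T/\rho$. The first term of \eqref{eq:bonus} is then at least
\[
\alpha\rho\,c_A(T/\rho)^{k+1}=T\cdot(TH/\ep)^k\ge T.\qedhere
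\]
\end{proof}

\subsection{Establishing optimism}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:properties}, the rule has size $\beta(2\alpha\sqrt d+1)=O(\alpha^2\kappa Rd)$, which is of the stated order. Fix an MDP and a design.

\paragraph{Step 1: Regression.}
Condition on $\hat\pi_{h+1},\dots,\hat\pi_H$, and let $Q_h(x,a)$ be the expected label of $(x,a)$. The bonus is Bellman-linear and does not depend on the action. So Lemma~\ref{lem:closure} and backward induction give $Q_h=\ip{\phi_h}{w_h}$ for some $w_h$. Labels have magnitude at most $Y=H(1+\sup F)$, and hence $\|w_h\|\le BY$.

Let $\xi_i=y_i-\ip{\phi_i}{w_h}$. These variables are independent and centered, with variance at most $Y^2$. Therefore
\[
\E\Big\|\sum_i\phi_i\xi_i\Big\|_{\Sigma_h^{-1}}^2\le Y^2\sum_i\|\phi_i\|_{\Sigma_h^{-1}}^2\le dY^2.
\]
We have $\hat w_h-w_h=\Sigma_h^{-1}(\sum_i\phi_i\xi_i-w_h)$. By Markov's inequality and a union bound, with probability at least $2/3$ every step satisfies
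\[
\|\hat w_h-w_h\|_{\Sigma_h}\le Y\big(\sqrt{3dH}+B\big)=\kappa(1+\sup F)\le\beta.
\]
We work on this event.

\paragraph{Step 2: Induction.}
We show by backward induction that, for all states $x$ at step $h$,
\begin{equation}\label{eq:induction}
Q_h(x,\hat\pi_h(x))+F(\Phi_h(x),\Sigma_h)\ge V_h^\star(x)-(H-h+1)\ep/H.
\end{equation}
The claim at step $h+1$ implies that $Q_h\ge Q_h^\star-(H-h)\ep/H$ everywhere. For $h=H$ this holds because $Q_H=Q_H^\star$.

We now use the comparison of \cite[Lemma 2.3]{Fan26}, which we repeat for completeness. Write $\Phi=\Phi_h(x)$ and $e=\hat w_h-w_h$. Let $\hat\phi$ be the entry of $\Phi$ chosen by $\hat\pi_h$, and let $\phi^\circ$ be an entry that maximizes $\ip{\cdot}{w_h^\star+e}$. Then
\begin{align*}
\ip{\hat\phi}{w_h}&=\ip{\hat\phi}{\hat w_h}-\ip{\hat\phi}{e}\ \ge\ \ip{\phi^\circ}{w_h+e}-\sigma_\Phi(e)\\
&=\ip{\phi^\circ}{w_h-w_h^\star}+V_h^\star(x)-\Ftl(\Phi;e,w_h^\star).
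\end{align*}
The first term on the last line is at least $-(H-h)\ep/H$. By Lemma~\ref{lem:properties}, $\Ftl(\Phi;e,w_h^\star)\le F(\Phi,\Sigma_h)+\ep/H$. This proves \eqref{eq:induction}. Taking $h=1$ and averaging over the initial state gives the first inequality of \eqref{eq:jobs}.
\end{proof}

\begin{thebibliography}{WSKS24}
\bibitem[BKSN03]{BKSN03} J.~A. Bagnell, S.~Kakade, J.~Schneider, and A.~Ng. Policy search by dynamic programming. In \emph{NIPS}, 2003.
\bibitem[Fan26]{Fan26} C.~Fan. Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768, 2026.
\bibitem[GM24]{GM24} N.~Golowich and A.~Moitra. Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. In \emph{COLT}, 2024. Numbering follows arXiv:2406.11640.
\bibitem[JYWJ20]{JYWJ20} C.~Jin, Z.~Yang, Z.~Wang, and M.~I. Jordan. Provably efficient reinforcement learning with linear function approximation. In \emph{COLT}, 2020.
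\bibitem[LS17]{LS17} T.~Lattimore and Cs.~Szepesv\'ari. The end of optimism? An asymptotic analysis of finite-armed linear bandits. In \emph{AISTATS}, 2017.
\bibitem[MRO26]{MRO26} Z.~Mhammedi, A.~Rakhlin, and N.~Okolo. End-to-end efficient RL for linear Bellman complete MDPs with deterministic transitions. arXiv:2603.23461, 2026.
\bibitem[Vit85]{Vit85} R.~A. Vitale. $L_p$ metrics for compact, convex sets. \emph{Journal of Approximation Theory}, 45:280--287, 1985.
\bibitem[WSKS24]{WSKS24} R.~Wu, A.~Sekhari, A.~Krishnamurthy, and W.~Sun. Computationally efficient RL under linear Bellman completeness for deterministic dynamics. arXiv:2406.11810, 2024.
\bibitem[ZLKB20]{ZLKB20} A.~Zanette, A.~Lazaric, M.~Kochenderfer, and E.~Brunskill. Learning near optimal policies with low inherent Bellman error. In \emph{ICML}, 2020.
\end{thebibliography}

\end{document}
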